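\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\EX}{\mathbf{E}}
\newcommand{\AC}{\mathcal{A}}
\newcommand{\NC}{\mathcal{N}}
\newcommand{\EC}{\mathcal{E}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\dyad}[2]{|#1\rangle\langle#2|}

\title{Quantum Capacity of Queue-Channels:\\
A Square Law and the Role of Heavy Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much quantum information can be sent, without feedback, through a
buffer in which qubits decohere as they wait. Our main result is an exact
optimum. For Poisson arrivals of rate $\lambda$, load $\rho<1$, and generalized
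amplitude damping at any temperature with decoherence rate $\kappa\ge2\lambda$,
the supremum of the quantum capacity over service time distributions is
$\lambda(1-\rho)^2$ qubits per unit time. For erasure noise the same formula
holds if and only if $\kappa\ge\lambda$. These statements hold whether or not
the receiver knows the waiting times. The value $\lambda(1-\rho)^2$ is
approached by Pareto service times whose tail index decreases to one. Further,
for any $\lambda$ and $\kappa$, a single tail index close enough to one keeps
the capacity positive at every load below one. This is so even though, near
full load, almost every qubit decoheres and the memoryless channel with the
same waiting time distribution has zero capacity. For erasure noise with
survival probability $q$ in a stable G/G/1 queue, we show that $\lambda q^2$ is
the sharp upper bound on the capacity. The memoryless formula $\lambda(2q-1)$
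is exact for all small $\kappa$ if and only if the service time has a finite
exponential moment.
\end{abstract}

\section{Introduction}

Qubits in a quantum network spend part of their time in buffers, where they
decohere. A \emph{queue-channel}~\cite{CJM,MJC} models this by letting the
noise on each qubit depend on its waiting time. Neighbouring qubits wait for
similar times, so the noise has memory.

Siddhu, Chatterjee, Jagannathan, Mandayam and Tayur~\cite{Source} found the
classical capacity of the queue-channel with symmetric generalized amplitude
damping (GAD), and asked which queuing distributions make it largest. Their
formula averages a single-use capacity over the stationary waiting time. The
memory enters only through this one-dimensional distribution.

A repeater, however, has to pass on quantum states. For that task the same
averaging gives a discouraging prediction. If a fraction $q$ of the qubits
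survives erasure, it predicts $\max(2q-1,0)$ qubits per channel use~\cite{BDS}.
A buffer would then become useless well before it becomes unstable. This raises
three questions. Is the prediction correct? Must congestion eventually destroy
the quantum capacity? What is the largest quantum capacity that a buffer with a
given load can have?

\subsection{Our Contributions}

Let $\lambda$ be the arrival rate, $\rho$ the load, $\kappa$ the decoherence
rate, and $Q$ the quantum capacity per unit time.

First, we prove upper bounds that hold for arbitrary memory
(Theorem~\ref{thm:upper}). For erasures the bound is $Q\le\lambda q^2$. For GAD
at any temperature it is $Q\le\lambda(\EX e^{-\kappa W/2})^2$, where $W$ is the
stationary waiting time.

Second, we prove a coding theorem for any qubit noise that depends continuously
on the waiting time (Theorem~\ref{thm:square}). Take an M/G/1 queue with load
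$\rho_0$, capacity $Q_0$, and service time of finite variance. Raise the load
to $\rho$ by adding a Pareto variable to each service time. Given $\delta>0$,
any tail index close enough to one gives
\[
 Q\ge(1-\delta)\,Q_0\Big(\frac{1-\rho}{1-\rho_0}\Big)^{2+\delta}
 \qquad\text{for all }\rho\in(\rho_0,1)\text{ at once.}
\]
Thus congestion need not destroy the capacity at any stable load.

The square has a simple origin. A code that corrects a small fraction $y$ of
erasures has rate about $1-2y\approx(1-y)^2$. A heavy-tailed queue spreads its
losses over many time scales, taking a small fraction $y_k$ at the $k$th. With
one layer of coding per scale, the rate is about $\prod_k(1-y_k)^2$, the square
of the surviving fraction.

Third, the two bounds meet. Among M/G/1 queues with given $\lambda$ and $\rho$,
the supremum of $Q$ is exactly $\lambda(1-\rho)^2$, for GAD when
$\kappa\ge2\lambda$ and for erasures precisely when $\kappa\ge\lambda$
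(Theorem~\ref{thm:opt}). Finally, we determine when the averaged formula is
correct for weak erasure noise: it is correct if and only if the service time
has an exponential moment (Theorem~\ref{thm:light}).

Sec.~\ref{sec:rel} reviews earlier work and Sec.~\ref{sec:pre} fixes the model.
Sec.~\ref{sec:upper} contains the converse and Sec.~\ref{sec:heavy} the coding
theorem. In Sec.~\ref{sec:opt} we optimize the service distribution, treat
light tails, and draw consequences for design. Sec.~\ref{sec:end} lists what
remains open.

\subsection{Related Work}
\label{sec:rel}

Classical capacities are known for erasure, depolarizing, symmetric GAD and
certain other unital queue-channels~\cite{MJC,Source,Unital}, and for networks
of erasure queues~\cite{MJ}. The classical capacity of the memoryless GAD
channel, left open in~\cite{Source}, has recently been
determined~\cite{TZBW,Fang,OAI}. Exact quantum capacities are known for
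memoryless erasures~\cite{BDS,BST} and, more recently, for memoryless low-noise
channels~\cite{LowNoise}. We know of no published determination of a quantum
capacity in the queue-channel model.

That memory can help quantum communication is well
established~\cite{Review,MLG}. Quantum secret sharing~\cite{QSS} also shows
that a state can be recovered from fewer than half of its shares if the erasure
patterns are suitably designed. Here the patterns come from a queue with
independent service times, and we find the optimal rate. The expression $q^2$
has appeared as an achievable rate for memoryless erasures with classical
feedback~\cite{LLS}. Our codes use no feedback.

The proofs borrow several tools. Comparing the receiver in one noise
realization with the environment in another appears in~\cite{BST}, and for
fading channels in~\cite{CA}. Our one-qubit entropy estimate is of the type
used for symmetric side channels~\cite{SSW}. The recursive classification of
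blocks follows the analysis of concatenated codes in fault
tolerance~\cite{AB}, and we detect failures with the Clifford authentication
code of~\cite{ABE}.

\section{Preliminaries}
\label{sec:pre}

\subsection{The queue}

Qubits are served in order of arrival by one server with an unlimited buffer.
The inter-arrival times $A_i$ and the service times $S_i$ are two independent
i.i.d.\ sequences, with means $1/\lambda$ and $1/\mu$. The load is
$\rho=\lambda/\mu<1$. The delay $V_i$ before service and the waiting time $W_i$
satisfy
\[
 V_{i+1}=\max(V_i+S_i-A_i,0),\qquad W_i=V_i+S_i .
\]
As in~\cite{Source}, $W_i$ includes the qubit's own service. We use the
stationary solution, obtained by starting empty in the remote past. It is a
function of the i.i.d.\ inputs and is therefore ergodic.

Call qubit $i$ \emph{free} if $V_i=0$, and let $\pi_0=\Pr(V_i=0)$. Then
$\pi_0>0$, and $\pi_0=1-\rho$ for Poisson arrivals~\cite{Asm}. In the Poisson
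case, since $A_i$ is independent of $W_i$,
\begin{equation}\label{eq:pasta}
 \EX e^{-\lambda W_i}=\Pr(A_i\ge W_i)=\Pr(V_{i+1}=0)=1-\rho .
\end{equation}

The \emph{fresh queue} of an interval of qubits uses the same $A_i,S_i$ but
gives the first qubit of the interval zero delay. Its delays never exceed the
true ones. Hence the fresh and true queues agree from the first truly free
qubit of the interval onwards.

Let $u_j$ be the probability that qubit $j$ is free when $V_0=0$, and put
\[
 U_j=u_0+\dots+u_{j-1},\qquad m(j)=U_j/j,\qquad
 \Sigma_k=\sum_{i=1}^k(S_i-A_i).
\]
Reversing time gives $u_j=\Pr(\Sigma_1\le0,\dots,\Sigma_j\le0)$. So $u_j$ and
$m(j)$ both decrease to $\pi_0$, and $u_j\le m(j)$. The Sparre Andersen
identity~\cite[Sec.~XII.7]{Feller} states that
$\sum_{j\ge0}u_jz^j=\exp\big(\sum_{k\ge1}\Pr(\Sigma_k\le0)z^k/k\big)$.
Differentiating and comparing coefficients gives
\begin{equation}\label{eq:SA}
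 U_j-ju_j=\sum_{k=1}^j\Pr(\Sigma_k>0)\,u_{j-k}.
\end{equation}

\subsection{Quantum capacity of a queue-channel}

A noise model is a family of channels $\NC_w$, $w\ge0$, with a qubit input and
a finite-dimensional output. Given the waiting times, $N$ qubits pass through
$\NC_{W_1}\otimes\dots\otimes\NC_{W_N}$. Our two main examples have a
decoherence rate $\kappa>0$.

For \emph{erasure noise}, the qubit survives with probability $e^{-\kappa w}$
and is otherwise replaced by an erasure flag. We write $q=\EX e^{-\kappa W}$.
For \emph{GAD noise} with mixing parameter $n\in[0,1]$,
\[
 \NC_w=(1-n)\AC_{p,0}+n\AC_{p,1},\qquad p=1-e^{-\kappa w}.
\]
Here $\AC_{p,0}$ has Kraus operators $\dyad00+\sqrt{1-p}\,\dyad11$ and
$\sqrt p\,\dyad01$, and $\AC_{p,1}$ is the same channel with $\ket0$ and
$\ket1$ exchanged. We call $1-p$ the \emph{transmissivity}.

\begin{definition}
An $(N,k)$ code encodes $k$ qubits into $N$ consecutive channel inputs and
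decodes them from the outputs. Its fidelity is the entanglement fidelity for a
maximally entangled input, averaged over the waiting times. A rate $R$ is
achievable if there are $(N,k_N)$ codes with fidelity tending to one and
$\liminf\lambda k_N/N\ge R$. The supremum of achievable rates is denoted by $Q$
if the decoder may depend on $W_1,\dots,W_N$, and by $Q^-$ if it may not.
\end{definition}

Clearly $Q^-\le Q$. The sender neither knows nor controls the timing, and there
is no feedback. Shared randomness is allowed without loss, since it can be
fixed at a value that gives at least the average fidelity.

Our bounds also hold when transmission starts from an empty queue, as
in~\cite{Source}. For lower bounds, leave the first $\sqrt N$ qubits unused.
For upper bounds, the two queues differ at $o(N)$ qubits on average, and each
such qubit changes the coherent information by at most $2$.

\subsection{Stabilizer codes}

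We ignore the phases of Pauli operators. A fixed non-identity Pauli operator
commutes with a uniformly random stabilizer group having $a$ independent
generators with probability less than $2^{-a}$~\cite{Got}. The union bound then
gives two standard facts.

\begin{itemize}
\item[(C1)] If the decoder knows a list of at most $2^{a'}$ Pauli operators
that contains the error, a random stabilizer code with $a$ generators fails
with probability at most $2^{a'-a}$.
\item[(C2)] Consider $b$ symbols of $g$ qubits each. At most $2^b4^{gd}$ Pauli
operators act on $d$ or fewer symbols. So, if $gb-2gd-b>0$, some stabilizer
code encodes $gb-2gd-b$ qubits and has distance greater than $d$ in symbols. It
corrects $s$ errors at known symbols together with $v$ errors at unknown
symbols whenever $s+2v\le d$.
\end{itemize}

\section{Amplitude Damping and Erasure with Memory}
\label{sec:upper}

We treat the two noise models together. For GAD noise let
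$\eta_i=e^{-\kappa W_i}$. For erasure noise let $\eta_i$ be $1$ if qubit $i$
survives and $0$ otherwise. In both cases, a receiver who knows $\eta_i$ sees
damping with transmissivity $\eta_i$.

\begin{theorem}\label{thm:upper}
For every stable G/G/1 queue,
\[
 Q\le\lambda\big(\EX e^{-\kappa W/2}\big)^2\quad\text{(GAD, any $n$)},
 \qquad\qquad
 \lambda(2q-1)\le Q^-\le Q\le\lambda q^2\quad\text{(erasure)}.
\]
\end{theorem}

\begin{proof}
By ergodicity, the number of erasures among $N$ qubits is $(1-q+o(1))N$ with
high probability. Replacing the erased qubits by maximally mixed ones produces
a Pauli error at known positions, so (C1) gives the lower bound. The upper
bounds follow from the next lemma, with $\eta'$ independent of $\eta$.
\end{proof}

\begin{lemma}\label{lem:couple}
Consider GAD or erasure noise, with any random sequence of waiting times. Let
$(\eta_i')_{i\ge1}$ be a copy of $(\eta_i)_{i\ge1}$, coupled to it in any way.
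Then
\[
 Q\le\lambda\sup_i\EX f(\eta_i,\eta_i'),\qquad
 f(\eta,\eta')=\sqrt{\eta\eta'}\;\mathbf 1\{\eta+\eta'>1\}.
\]
\end{lemma}

\begin{proof}
Write $H$ for von Neumann entropy, $I$ for mutual information and $h$ for
binary entropy, all in bits.

\emph{Reduction to one qubit.} Take an $(N,k)$ code with fidelity $F$. Its
encoded state is a mixture of pure states of the reference $R$ and the inputs.
One of these, $\psi$, gives fidelity at least $F$. Condition on the waiting
times, the $\eta_i$ and, for GAD, the choices between $\AC_{p,0}$ and
$\AC_{p,1}$. The last choices are independent of $\eta$ and amount to bit
flips, which can be absorbed into $\psi$. Our bound will hold for every $\psi$,
so we may take $n=0$.

A state with fidelity $F'$ to $k$ Bell pairs has coherent information at least
$k(2F'-1)-1$, as one sees by twirling it to an isotropic state. By data
processing and averaging, $k(2F-1)-1\le\EX I_c$, where $I_c$ is the coherent
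information at the channel output.

Let $\mathcal I(\eta)$ be the mutual information between $R$ and the outputs
for the transmissivities $\eta=(\eta_1,\dots,\eta_N)$. The environment sees the
transmissivities $1-\eta_i$. Since $\eta'$ has the same law as $\eta$,
\[
 2\,\EX I_c=\EX\big[\mathcal I(\eta)-\mathcal I(1-\eta)\big]
 =\EX\big[\mathcal I(\eta)-\mathcal I(1-\eta')\big].
\]
Change one coordinate at a time. It suffices to show that replacing a single
transmissivity $\zeta=1-\eta'$ by $\eta$ raises $\mathcal I$ by at most
$2f(\eta,\eta')$. For $\eta\le\zeta$ this is data processing.

For $\eta>\zeta$, split the qubit among three qubits $B,B',E$ by the isometry
\[
 \ket0\mapsto\ket{000},\qquad
 \ket1\mapsto\sqrt\zeta\,\ket{100}+\sqrt{\eta-\zeta}\,\ket{010}
 +\sqrt{1-\eta}\,\ket{001}.
\]
Then $B$ is the output at transmissivity $\zeta$, and $BB'$ is isometric to the
output at transmissivity $\eta$. Let $C$ denote the other outputs. By strong
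subadditivity and weak monotonicity, the increase of $\mathcal I$ is
\[
 I(R;B'|BC)=H(B'|BC)-H(B'|BCR)\le H(B'|B)+H(B'|E).
\]
The right side is a concave function of the state of the input qubit and is
unchanged by a phase flip. It is therefore largest on some diagonal state
$\mathrm{diag}(1-s,s)$. There it equals $J(\eta)+J(\eta')$, where
$J(\eta)=h(\eta s)-h((1-\eta)s)$.

\emph{A scalar inequality.} We must show
$J(\eta)+J(\eta')\le2\sqrt{\eta\eta'}$ when $\eta+\eta'>1$. Assume
$\eta\le\eta'$ and $s>0$. We have $J(1-\eta)=-J(\eta)$, $J(1)=h(s)$, and
\[
 \frac{dJ}{d\eta}=s\log_2\Big(1+\frac{1-s}{\eta(1-\eta)s^2}\Big).
\]
So $J$ is nondecreasing, concave on $[0,\frac12]$ and convex on $[\frac12,1]$.
If $\eta\ge\frac12$, convexity gives
\[
 J(\eta)+J(\eta')\le2(\eta+\eta'-1)\le2\eta\eta'\le2\sqrt{\eta\eta'}.
\]

If $\eta<\frac12$, put $G=J+h(s)$, so that $G(0)=0$. Concavity gives
$G(\zeta)\ge(\zeta/\eta)G(\eta)\ge\zeta G(\eta)$, and hence
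\[
 J(\eta)+J(\eta')=G(\eta)-G(\zeta)\le\eta'G(\eta).
\]
It remains to check $G(\eta)\le2\sqrt\eta$. For $\eta\ge\frac14$ this follows
from $G(\eta)\le G(\frac12)\le1$. For $\eta<\frac14$, use
$h((1-\eta)s)\ge(1-\eta)h(s)$ and $h(y)\le y\log_2(e/y)$ to obtain
\[
 G(\eta)\le\eta\Big[h(s)+s\log_2\frac1\eta+s\log_2\frac es\Big]
 \le\eta\Big[\log_2\Big(1+\frac1\eta\Big)+\log_2e\Big]
 \le\eta\log_2\frac{5e}{4\eta}.
\]
Since $\ln y\le2\sqrt y/e$, the last expression is at most
$\sqrt{5\eta/e}\,/\ln2<1.96\sqrt\eta$.
\end{proof}

\section{Heavy Tails in the Buffer: A Multiscale Code}
\label{sec:heavy}

\subsection{The cost of a heavy-tailed load}

For $\gamma>1$, let $Z$ be the Pareto variable with tail index $\gamma$ and
mean one:
\[
 \Pr(Z>z)=(z_0/z)^\gamma\quad\text{for }z\ge z_0,\qquad z_0=1-1/\gamma .
\]

\begin{theorem}\label{thm:square}
Let $\NC_w$ be continuous in $w$. Consider a base queue with Poisson arrivals
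of rate $\lambda$, service time $S^0$ of finite variance, load $\rho_0<1$, and
capacities $Q_0$ and $Q_0^-$. The case $S^0=0$ is allowed. For every
$\delta\in(0,1)$ there is $\gamma_0>1$ with the following property. For all
$\gamma\in(1,\gamma_0]$ and all $\rho\in(\rho_0,1)$, the queue with service
time
\[
 S=S^0+\frac{\rho-\rho_0}{\lambda}\,Z,\qquad Z\text{ independent of }S^0,
\]
satisfies
\[
 Q\ge(1-\delta)\,Q_0\Big(\frac{1-\rho}{1-\rho_0}\Big)^{2+\delta}.
\]
The same holds with $Q^-$ and $Q_0^-$ in place of $Q$ and $Q_0$.
\end{theorem}

The theorem rests on the following statement, which applies to every noise
model and every stable G/G/1 queue. Its first hypothesis says that the density
of free qubits decreases slowly with the scale.

\begin{proposition}\label{prop:code}
For every $\delta\in(0,1)$ there are an integer $M\ge1/\delta$ and a number
$\beta>0$ with the following property. Suppose that, for some integer
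$\ell\ge1$,
\begin{itemize}
\item[(i)] $u_j\ge(1-\beta)m(j)$ for all $j\ge\ell$, and
\item[(ii)] there is an $((M-1)\ell,g)$ code with $g\ge2M$ whose fidelity is at
least $1-\beta$ when it is used on qubits $\ell,\dots,M\ell-1$ of the queue
started with $V_0=0$.
\end{itemize}
Then
\[
 Q\ge(1-\delta)\,\lambda\,\frac g{M\ell}
 \Big(\frac{\pi_0}{m(M\ell)}\Big)^{2+\delta}.
\]
If the decoder in (ii) does not use the waiting times, the bound holds for
$Q^-$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:square}]
Rescale time so that $\lambda=1$. We may assume $Q_0>0$ and $\gamma\le3/2$.
Take $M$ and $\beta$ from Proposition~\ref{prop:code}. We verify its hypotheses
uniformly in $\rho$.

Let $D_i=(A_i-S_i^0)/(1-\rho_0)$. It has mean one and finite variance
$\sigma^2$, and $S_i-A_i\le(1-\rho_0)(Z_i-D_i)$. Fix $k\ge1$ and put
$\tau=(kz_0^{\gamma-1})^{1/\gamma}\ge z_0$. Integration gives
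\[
 k\Pr(Z>\tau)=z_0,\qquad k\,\EX[Z;Z>\tau]=\tau,\qquad
 k\,\EX[Z^2;Z\le\tau]\le\frac{\gamma z_0\tau^2}{2-\gamma}\le3z_0\tau^2 .
\]
Thus $\sum_{i\le k}(Z_i\mathbf 1\{Z_i\le\tau\}-D_i)$ has mean $-\tau$ and
variance at most $3z_0\tau^2+k\sigma^2$. Also
$\tau^2=k^{2/\gamma}z_0^{2z_0}\ge k^{4/3}/3$. The union bound and Chebyshev's
inequality give
\[
 \Pr(\Sigma_k>0)\le4z_0+3\sigma^2k^{-1/3}.
\]
Insert this in~\eqref{eq:SA}. As $k$ grows, $k^{-1/3}$ decreases and $u_{j-k}$
increases, so
\[
 \sum_{k=1}^jk^{-1/3}u_{j-k}\le\frac{U_j}j\sum_{k=1}^jk^{-1/3}
 \le\tfrac32j^{-1/3}U_j.
\]
Therefore
\begin{equation}\label{eq:slow}
 u_j\ge\big(1-4z_0-5\sigma^2j^{-1/3}\big)\,m(j).
\end{equation}

Now choose $\ell$, depending only on the base queue, the noise and $\delta$, so
large that the following hold.
\begin{itemize}
\item $5\sigma^2\ell^{-1/3}\le\beta/2$.
\item In the base queue, $m(M\ell)\le(1-\rho_0)/(1-\delta)$. Longer service
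times only decrease $m$, so this also holds in the new queue.
\item The base queue has a code as in (ii) with fidelity at least $1-\beta/2$
and $g\ge(1-\delta)Q_0(M-1)\ell\ge2M$.
\end{itemize}
The last choice is possible by the definition of $Q_0$, because the fresh and
stationary base queues agree from qubit $\ell$ onwards with probability tending
to one.

Keep the encoder of this code. Its fidelity for given waiting times is a
bounded continuous function of them. This is true both for a fixed decoder and
for the best decoder that knows the waiting times. The added service changes
each of the first $M\ell$ fresh waiting times by at most
$Z_0+\dots+Z_{M\ell-1}$, which does not depend on $\rho$ and tends to zero in
probability as $\gamma\downarrow1$. Hence (ii) holds for all $\rho$ once
$\gamma$ is close to one. By~\eqref{eq:slow}, so does (i).

Since $\pi_0=1-\rho$, Proposition~\ref{prop:code} gives the claimed bound with
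the factor $(1-\delta)^6$ in place of $1-\delta$. Running the argument with
$\delta/6$ completes the proof. The proof for $Q^-$ is the same.
\end{proof}

\subsection{Construction and analysis of the code}

\begin{proof}[Proof of Proposition~\ref{prop:code}]
Put $x=\delta/8$ and $\epsilon=x^2/8$. Choose integers $t$ and then $M$ with
\[
 2^{-t}\le\epsilon/6,\qquad M-1\ge42/\epsilon^3,\qquad(t+1)/M\le\epsilon .
\]
Then choose $\beta\in(0,\epsilon/3]$ so small that
\begin{equation}\label{eq:beta}
 M^{-\beta}\ge1-x,\qquad
 (1+1/M)^2M^{2\beta}-2(1-\beta)M^{-\beta}+1\le4/M .
\end{equation}

\emph{Step 1: the scales.} By (i), for $j\ge\ell$ we have
$U_{j+1}/U_j\ge1+(1-\beta)/j\ge(1+1/j)^{1-\beta}$. Hence
\begin{equation}\label{eq:M}
 m(j)\le M^\beta m(Mj)\qquad(j\ge\ell).
\end{equation}
Let $L_0=M\ell$. Given $L_k$, let $L_{k+1}$ be the smallest of
$ML_k,M^2L_k,\dots$ such that $m(L_{k+1})\le(1-x)m(L_k)$. Since
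$m\ge\pi_0>0$, we reach an index $K$ for which there is no such length. Put
$r_k=m(L_{k+1})/m(L_k)$ for $k<K$. Minimality, \eqref{eq:beta}
and~\eqref{eq:M} give
\begin{equation}\label{eq:r}
 1-2x\le r_k\le1-x,\qquad\pi_0\ge(1-x)\,m(L_K).
\end{equation}

Partition the qubits into \emph{level-$k$ blocks} of length $L_k$, nested in
one another. The \emph{window} of such a block is its first $L_k/M$ qubits. The
block is \emph{reset} if its window contains a free qubit. In that case the
true queue agrees with the block's fresh queue everywhere after the window.
Windows will carry no data. A level-$(k+1)$ block thus has $b_k=L_{k+1}/L_k$
sub-blocks, of which the last $b_k'=(1-1/M)b_k$ are \emph{used}.

\emph{Step 2: the fraction of reset sub-blocks is concentrated.} Run the fresh
queue of a level-$(k+1)$ block. Write $L=L_k$, $L'=L_{k+1}$, $l=L/M$, $b=b_k$
and $r=r_k$. For $b/M\le j<b$, let $X_j$ indicate that the window $[jL,jL+l)$
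of sub-block $j$ contains a free qubit. Recall that the queue regenerates at
each free qubit.

The expected number of free qubits in this window is at least
$l\,u_{L'}\ge l(1-\beta)m(L')$. Given that there is one, it is at most
$U_l\le lM^\beta m(L)$. Therefore
\[
 \EX X_j\ge r_-:=(1-\beta)M^{-\beta}r .
\]

For an upper bound, start from a free qubit at least $L'/M$ places before the
window. The expected number of free qubits in $[jL,jL+l+L)$ is then at most
$(l+L)\,m(L'/M)\le(l+L)M^\beta m(L')$. Given that the window contains one, it
is at least $U_L=Lm(L)$. So the window contains a free qubit with probability
at most
\[
 r_+:=(1+1/M)M^\beta r .
\]
Starting from qubit $0$ gives $\EX X_j\le r_+$. Starting from the first free
qubit of window $i$ gives $\EX X_iX_j\le r_+^2$ when $j-i>b/M$. The pairs with
$|i-j|\le b/M$ make up a fraction at most $3/(M-1)$ of all pairs.
By~\eqref{eq:beta}, the average $\bar X$ of the $X_j$ satisfies
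\[
 \EX(\bar X-r)^2\le\frac3{M-1}+r_+^2-2rr_-+r^2\le\frac7{M-1}.
\]
Consequently
\begin{equation}\label{eq:conc}
 \Pr(\bar X<r_k-\epsilon)\le\epsilon/6 .
\end{equation}

\emph{Step 3: the code.} A level-$k$ block carries $g_k$ data qubits. The
sender appends $t$ \emph{trap} qubits in the state $\ket0$ and applies a
uniformly random Clifford unitary to all $g_k+t$ qubits. These unitaries are
independent for different blocks and are known to the receiver.

At level $0$ we take $g_0=g-t\ge M$. The $g$ scrambled qubits are sent with the
code in (ii). A shared random Pauli operator is applied before its encoder and
undone after its decoder.

At level $k+1$, the scrambled qubits are encoded into the data of the used
sub-blocks. We use the code (C2) with
$d_k=\lfloor(1-r_k+3\epsilon)b_k'\rfloor$, so that
\[
 g_{k+1}=g_kb_k'-2g_kd_k-b_k'-t .
\]
Suppose $g_k\ge M$, and put $y=1-r_k\in[x,2x]$. Then
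\begin{equation}\label{eq:rate}
 \frac{g_{k+1}/L_{k+1}}{g_k/L_k}\ge2r_k-1-8\epsilon
 =r_k^2-y^2-x^2\ge r_k^2-\frac{\delta y}2
 \ge r_k^2(1-\delta y)\ge r_k^{2+\delta}.
\end{equation}
In particular $g_{k+1}\ge M(3/4)^3g_k\ge M$, so all the codes exist.

The receiver works upwards from level $0$. In each block it decodes, undoes the
Clifford unitary and measures the traps. The block raises an \emph{alarm} if a
trap has flipped. At the next level, sub-blocks that raised an alarm are
treated as errors at known positions. Decoding there consists of a syndrome
measurement, a Pauli correction to the code space, and inversion of the
encoding. No waiting times are used above level $0$.

\emph{Step 4: the errors.} Given the waiting times, the random Pauli operators
turn the level-$0$ codes into independent Pauli channels. Such a channel makes
no error with probability $F(w)$, the fidelity of the code at the waiting times
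$w$ of its qubits. We realize this by giving each level-$0$ block an
independent uniform variable $\xi\in[0,1]$, with no error exactly when
$\xi\le F(w)$.

All later errors are Pauli operators that do not depend on the encoded state.
The error that reaches a block is independent of that block's Clifford unitary.
If it is not the identity, unscrambling turns it into a uniformly random
non-identity Pauli operator. The joint law of the errors and alarms is
therefore unchanged if we draw such an operator $\Pi$ in advance, independently
for each block, and use it whenever an error reaches that block. Call the block
\emph{blind} if its $\Pi$ flips no trap. This has probability at most $2^{-t}$.

A level-$0$ block is \emph{sound} if it is not blind and $\xi\le F(w)$ for the
waiting times $w$ of its \emph{fresh} queue. A level-$(k+1)$ block is
\emph{sound} if
\begin{itemize}
\item[(a)] it is not blind,
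\item[(b)] in its fresh queue, at least $(r_k-\epsilon)b_k'$ used sub-blocks
are reset, and
\item[(c)] at most $\epsilon b_k'$ used sub-blocks are unsound.
\end{itemize}
Soundness depends only on random variables inside the block. It is therefore
i.i.d.\ over the blocks of one level.

We claim that a block is unsound with probability at most $\epsilon/2$. At
level $0$ the probability is at most $2^{-t}+\beta\le\epsilon/2$. If the claim
holds at level $k$, Chebyshev's inequality bounds the probability that (c)
fails by $2/(\epsilon b_k')\le\epsilon/6$. Conditions (a) and (b) also fail
with probability at most $\epsilon/6$ each, the latter by~\eqref{eq:conc}. This
proves the claim.

A sound block is not blind, so it never returns wrong data without an alarm. We
show by induction that \emph{a sound block that is reset in the true queue
returns correct data and raises no alarm}. After its window, the true queue
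equals its fresh queue. This settles level $0$. At level $k+1$, it shows that
(b) holds in the true queue. Suppose that $s$ used sub-blocks raise an alarm
and $v$ return wrong data without one. A sound sub-block contributes at most
$1$ to $s+2v$, and contributes nothing if it is reset. An unsound one
contributes at most $2$. Hence
\[
 s+2v\le(1-r_k+\epsilon)b_k'+2\epsilon b_k' .
\]
So $s+2v\le d_k$, and the error is corrected.

\emph{Step 5: the outer code.} Let $l=L_K/M$. In the stationary queue, the
window of a level-$K$ block contains $l\pi_0$ free qubits on average. As in
Step~2, the block is reset with probability at least
\[
 l\pi_0/U_l\ge(1-x)M^{-\beta}\ge1-2x,
\]
by~\eqref{eq:M} and~\eqref{eq:r}. Take $T$ consecutive level-$K$ blocks. By the
ergodic theorem, with probability tending to one, at most $(2x+\epsilon)T$ of
them are not reset and at most $\epsilon T$ are unsound. A final code (C2) with
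$d=\lfloor(2x+3\epsilon)T\rfloor$ then corrects all errors.
By~\eqref{eq:rate}, the number of data qubits per channel use is at least
\[
 (1-4x-7\epsilon)\,\frac{g_0}{L_0}\prod_{k<K}r_k^{2+\delta}
 \ge(1-4x-8\epsilon)\,\frac g{M\ell}
 \Big(\frac{m(L_K)}{m(L_0)}\Big)^{2+\delta}.
\]
Since $4x+8\epsilon\le\delta$ and $m(L_K)\ge\pi_0$, the proposition follows.
\end{proof}

\section{Choosing the Service Distribution}
\label{sec:opt}

\subsection{The optimum over M/G/1 queues}

\begin{theorem}\label{thm:opt}
Fix Poisson arrivals of rate $\lambda$ and a load $\rho\in(0,1)$. Consider GAD
noise with any $n\in[0,1]$ and $\kappa\ge2\lambda$, or erasure noise with
$\kappa\ge\lambda$. Then, over all service distributions with mean
$\rho/\lambda$,
\[
 \sup Q=\sup Q^-=\lambda(1-\rho)^2 .
\]
Both capacities converge to this value for the Pareto service time
$S=\rho Z/\lambda$ as $\gamma\downarrow1$. For erasure noise with
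$\kappa<\lambda$, both suprema are strictly larger than $\lambda(1-\rho)^2$.
\end{theorem}

\begin{proof}
Under either hypothesis on $\kappa$, Theorem~\ref{thm:upper}
and~\eqref{eq:pasta} give, for every service distribution,
\[
 Q\le\lambda\big(\EX e^{-\lambda W}\big)^2=\lambda(1-\rho)^2 .
\]
Now apply Theorem~\ref{thm:square} with $S^0=0$. The base queue is noiseless,
so $Q_0^-=\lambda$. Thus, for every $\delta$ and all $\gamma$ close enough to
one,
\begin{equation}\label{eq:pareto}
 Q^-\ge(1-\delta)\,\lambda\,(1-\rho)^{2+\delta}\qquad\text{for all }\rho\in(0,1).
\end{equation}
This bound needs no hypothesis on $\kappa$. Letting $\delta\to0$ proves the
first two assertions.

For erasure noise with $\kappa<\lambda$, take instead a small constant $S^0=D$.
The base queue has mean waiting time
$D+\lambda D^2/(2-2\lambda D)$~\cite{Asm}. Since $q\ge1-\kappa\EX W$,
Theorem~\ref{thm:upper} gives $Q_0^-\ge\lambda(1-2\kappa D-O(D^2))$. By
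Theorem~\ref{thm:square},
\[
 \sup Q^-\ge\lambda(1-\rho)^2\,\frac{1-2\kappa D-O(D^2)}{(1-\lambda D)^2},
\]
and the fraction exceeds one for small $D>0$.
\end{proof}

For erasure noise with $\kappa=\lambda$, \eqref{eq:pasta} shows that $q=1-\rho$
for every service distribution. Hence the bound $Q\le\lambda q^2$ cannot be
improved for any $q\in(0,1)$.

\subsection{Light tails and the memoryless formula}

The lower bound in Theorem~\ref{thm:upper} is also attained. The next result
gives, in particular, the exact quantum capacity of every stable M/M/1 and
M/D/1 erasure queue-channel at sufficiently weak decoherence.

\begin{theorem}\label{thm:light}
Fix a stable G/G/1 queue with erasure noise. If $\EX e^{\theta S}<\infty$ for
some $\theta>0$, there is $\kappa_0>0$ such that $Q=Q^-=\lambda(2q-1)$ for all
$\kappa\le\kappa_0$. Otherwise $Q^->\lambda(2q-1)$ for every $\kappa>0$.
\end{theorem}

\begin{proof}
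\emph{With an exponential moment.} We construct two coupled copies of the
channel in which no position is erased in both. Then
$\EX\eta_i\eta_i'=2q-1$, and Lemma~\ref{lem:couple} and
Theorem~\ref{thm:upper} give the result.

Let qubit $i$ be erased when $E_i<\kappa W_i$, where the $E_i$ are independent
exponential variables of mean one. Put $c=\EX[A-S]/2>0$ and cut the qubits into
blocks of length $L$. For block $j$, let $T_j$ be its total service time and
$\Delta_j$ its sum of $S_i-A_i$. Let $\Phi_j$ be the delay that its fresh queue
passes to the next block. The true delays $v_j$ at the starts of the blocks
satisfy
\[
 v_{j+1}=\max(v_j+\Delta_j,\Phi_j)\le v_j+T_j ,
\]
and every waiting time in block $j$ is at most $v_j+T_j$. Call the block
\emph{regular} if $\Delta_j\le-cL$, $\Phi_j\le cL$, and
$E_i\ge\kappa(cL+T_j)$ for all its qubits. Set $R_j=0$ for a regular block and
$R_j=1+\lceil T_j/(cL)\rceil$ otherwise. The $R_j$ are i.i.d.

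We can arrange that $\Pr(R_j\ge r)\le8^{-r}$ for all integers $r\ge1$. Indeed,
there is $r_0$, independent of $L$, such that for $r\ge r_0$
\[
 \Pr(R_j\ge r)\le\big(e^{-\theta c(r-2)}\,\EX e^{\theta S}\big)^L
 \le e^{-\theta crL/2}.
\]
This is at most $8^{-r}$ for large $L$. For $r<r_0$ it suffices that a block is
irregular with probability at most $8^{-r_0}$. To ensure this, first take $L$
large, using the law of large numbers for $\Delta_j$ and the fact that $\Phi_j$
is at most a stationary delay. Then take $\kappa_0$ small.

We may thus assume $R_j\le G_j$, where the $G_j$ are i.i.d.\ with
$\Pr(G_j\ge r)=8^{-r}$. Consider the stationary slotted queue
$K_{j+1}=\max(K_j+G_j-1,0)$. The inequality $v_j\le cL(1+K_j)$ is preserved
from $j$ to $j+1$: a regular block gives $v_{j+1}\le cL\max(K_j,1)$, and an
irregular one gives $v_{j+1}\le cL(K_j+G_j)$. Starting both queues empty in the
remote past shows that it always holds. Call slot $j$ \emph{busy} if
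$K_j+G_j>0$ and \emph{idle} otherwise. In an idle slot the block is regular and
$v_j\le cL$, so it contains no erasure.

The idle slots form a renewal process. An idle slot $0$ is followed by exactly
$k$ busy slots when $G_1+\dots+G_i\ge i$ for $i\le k$ and
$G_1+\dots+G_{k+1}=k$. Such sequences are counted by the Catalan number $C_k$,
so this event has probability $C_k\,8^{-k}(7/8)^{k+1}$. Successive
probabilities have ratio at most $7/16$. Hence, whatever the earlier pattern of
busy and idle slots, the next slot is busy with conditional probability less
than $1/2$.

We can therefore generate two copies of the pattern, slot by slot, so that they
are never busy together. Draw the remaining variables of each copy from their
conditional law given its pattern. This is the required coupling.

\emph{Without an exponential moment.} In each block of $L\ge2$ qubits, encode
$L-1$ qubits in the $+1$ eigenspace of $(\sigma^z)^{\otimes L}$. Let $\EC$ be
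the erased set. The receiver fills it with maximally mixed qubits and measures
the stabilizer. The number of possible logical Pauli errors is then $1$ if
$\EC$ is empty, $4^{|\EC|}/2$ if $0<|\EC|<L$, and $4^{L-1}$ if $|\EC|=L$. By
ergodicity and (C1), an outer stabilizer code gives
\begin{equation}\label{eq:gain}
 \frac{Q^-}\lambda\ge2q-1+\frac{\Pr(|\EC|=L)-\Pr(|\EC|=0)}L .
\end{equation}
The probability $\Pr(|\EC|=0)\le(\EX e^{-\kappa S})^L$ decays exponentially. If
$S_1>3L/\lambda$ and $A_1+\dots+A_L\le2L/\lambda$, all $L$ waiting times exceed
$L/\lambda$. By Markov's inequality,
\[
 \Pr(|\EC|=L)\ge\tfrac12\Pr(S>3L/\lambda)\,\big(1-e^{-\kappa L/\lambda}\big)^L .
\]
As $S$ has no exponential moment, the right side is $e^{-o(L)}$ along a
subsequence. So the last term of~\eqref{eq:gain} is positive for some $L$.
\end{proof}

\subsection{Design insights}

The first consequence is that the waiting time distribution does not even
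determine whether a buffer can carry quantum information.

\begin{corollary}\label{cor:iid}
Fix $\lambda$, any $\kappa>0$, and GAD or erasure noise. There is $\gamma>1$
such that the M/G/1 queue with service time $\rho Z/\lambda$ has $Q^->0$ for
every $\rho\in(0,1)$. For all $\rho$ close enough to one, the channel whose
waiting times are i.i.d.\ with the same stationary distribution has $Q=0$.
\end{corollary}

\begin{proof}
The first claim is~\eqref{eq:pareto}. For $\rho\ge1/2$, every waiting time is
at least $w_0=z_0/(2\lambda)$. Choose $w_1$ with
$e^{-\kappa w_0}+e^{-\kappa w_1}\le1$. By~\eqref{eq:pasta},
\begin{equation}\label{eq:few}
 \Pr(W\le w)\le e^{\lambda w}(1-\rho)\qquad(w\ge0).
\end{equation}
So $\Pr(W\le w_1)\le1/2$ for $\rho$ near one. Independently at each position,
couple $W_i$ and $W_i'$ so that at least one exceeds $w_1$. Then
$e^{-\kappa W_i}+e^{-\kappa W_i'}\le1$. For erasure noise, this lets us make
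the two survival events disjoint. In both models $\eta_i+\eta_i'\le1$, and
Lemma~\ref{lem:couple} gives $Q=0$.
\end{proof}

By~\eqref{eq:few}, the fraction of qubits that wait less than any fixed time
tends to zero as $\rho\to1$. For $0<n<1$, the GAD channel breaks entanglement
after a finite time~\cite{Source}. Quantum communication thus remains possible
when an arbitrarily large share of the qubits passes through
entanglement-breaking channels, and neither party is told which ones.

The second consequence concerns the best operating point.

\begin{corollary}
Fix the service rate $\mu$ and GAD noise with $\kappa\ge2\mu$. The supremum of
$Q$ over Poisson arrival rates $\lambda<\mu$ and service distributions is
$4\mu/27$, and it is approached at $\lambda=\mu/3$. With deterministic or
exponential service, $Q=0$ for every $\lambda$.
\end{corollary}

\begin{proof}
For the first claim, maximize $\lambda(1-\lambda/\mu)^2$ in
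Theorem~\ref{thm:opt}. For the second, note that $\eta_i\le e^{-\mu S_i}$. This
is less than $1/2$ for deterministic service. For exponential service
$e^{-\mu S_i}$ is uniform on $[0,1]$, so two queues can be coupled with
$e^{-\mu S_i}+e^{-\mu S_i'}=1$. Apply Lemma~\ref{lem:couple}.
\end{proof}

This contrasts with the recommendation of deterministic service for classical
communication in~\cite{Source}. That recommendation uses the Laplace transform
computed in~\cite{MJC}, which is that of the delay $V$. Here the noise acts for
the whole time $W=V+S$.

\section{Discussion and Conclusion}
\label{sec:end}

The quantum capacity of a buffer depends on how its losses are arranged in
time. For erasures it lies between $\lambda(2q-1)$ and $\lambda q^2$.
Light-tailed queues attain the first value at weak noise, and heavy-tailed
queues approach the second. The square law determines the optimum over M/G/1
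buffers for erasures when $\kappa\ge\lambda$, and for GAD at every temperature
when $\kappa\ge2\lambda$.

Several questions remain. We have not found the optimum for smaller $\kappa$,
and we do not claim that the threshold $2\lambda$ for GAD is sharp. For a fixed
Pareto distribution we have bounds on the capacity but no formula. Our proof
needs a tail index very close to one and very long blocks, so the codes are not
practical as they stand. It would be interesting to know which tail indices
keep the capacity positive at all loads, and whether any service time of finite
variance can do so.

\end{document}
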